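# Classification-risk-optimal label acquisition without a parametric model

Claude

*Autonomous unpublished manuscript*

## Abstract

Setoudehtazangi and McLachlan characterized the allocation of a labeling budget that minimizes multiclass excess risk in a correctly specified finite-dimensional model, and left the nonparametric case open. We treat that case for Sobolev-smooth class probabilities with regular Bayes faces. For every pool size and every diverging budget, we determine the local minimax excess zero–one risk, including its exact constant. The minimum ranges over all sequential acquisition policies and all classifiers. It equals the value of a convex design problem on the active faces, whose solutions are threshold rules. A two-stage procedure comes arbitrarily close to this value without knowing the faces or the feature density. For smoothness $s$ and dimension $p$, labeling a fraction $\rho_n$ of a pool of size $n$ is asymptotically as good as labeling all of it if and only if $\rho_n n^{1/(2s+p-1)}\to\infty$. Well below this threshold, the risk and the optimal allocation have closed forms.

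**Keywords:** active learning; classification risk; label acquisition; minimax constant; nonparametric classification; optimal design.

## 1. Introduction

Suppose that the features of $n$ units have been recorded, but only $B$ of their class labels can be bought. An acquisition rule should be judged by the error of the classifier that it eventually produces. Two sensible rules often share a rate of convergence, so choosing between them requires the leading constant of the risk.

Setoudehtazangi and McLachlan (2026b) optimized this constant for parametric models. Using the curvature $H_R$ of the risk over the active Bayes faces (Setoudehtazangi and McLachlan, 2026a), they minimize $\operatorname{tr}\{H_RI(a)^{-1}\}$, where $I(a)$ is the Fisher information under the acquisition design $a$. Their Theorem 3.1 gives convexity, existence and a threshold characterization. Their Theorems 6.1 and 6.2 show that a two-stage rule reaches the optimal value, assuming uniform consistency and efficiency of the fitted quantities. These results need an exactly correct finite-dimensional model and a fixed labeled fraction. The first extension proposed in that paper is to semiparametric and nonparametric classifiers. The later treatment of abstention (Setoudehtazangi and McLachlan, 2026c) remains parametric.

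The nonparametric literature on active classification concerns rates. Castro and Nowak (2008), Minsker (2012) and Locatelli et al. (2017) obtain minimax rates, up to logarithmic factors, under Hölder and margin conditions and with an unrestricted supply of features. Hall and Kang (2005) and Samworth (2012) expand the excess risk of particular passive classifiers in terms of bias and variance on the Bayes boundary.

Exact minimax constants are known for regression under integrated squared error, beginning with Pinsker (1980). Golubev and Nussbaum (1990) allowed the design to vary, and Efromovich (2008) treated sequential design. Classification adds two difficulties. The loss is carried by an unknown hypersurface, and a finite pool limits how closely the labels can be packed around it. We know of no earlier exact minimax constant for zero–one excess risk over a Sobolev class, under either active or passive sampling.

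This paper removes the finite-dimensional model and the fixed labeled fraction from the theory of Setoudehtazangi and McLachlan (2026b). We construct an oracle value $\Phi^\star(n,B)$, characterize the designs that attain it, and prove that the local minimax excess risk over all procedures is asymptotic to $\frac12\Phi^\star(n,B)$. No property of an estimator is assumed. The order of the risk is

$$
\max\Big\{B^{-\frac{2s-1}{2s+p-2}},\;n^{-\frac{2s-1}{2s+p-1}}\Big\},
$$

and the constant is identified in both regimes and throughout the transition between them.

Several ideas in the proofs come from earlier work. Localizing a Sobolev class around a center follows Golubev (1991). Priors built from independent blocks follow Golubev and Nussbaum (1990), and the use of the van Trees inequality for Pinsker-type bounds follows Belitser and Levit (1995). The duality between kernels and interpolation inequalities, and its scaling, are those of Donoho and Low (1992) and Donoho (1994). Threshold rules for bounded designs go back to Wynn (1982); see also Pronzato and Wang (2021). Armstrong (2022) uses a Lagrange multiplier to bound the information in an adaptive design, as we do.

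Section 2 sets out the problem, and Section 3 studies the oracle design. Section 4 contains the main theorem, and Section 5 evaluates the risk for small and large budgets. Sections 6 and 7 discuss the scope and conclude. All proofs are in the Supplementary Material.

## 2. Label acquisition and nonparametric classification risk

Let $Y\in\mathcal Y=[0,1]^p$, with $p\ge2$, and let $Z\in\{1,\dots,g\}$. Fix an integer $s>p/2+1$ and a radius $Q>0$, and put

$$
q=p-1,\qquad r=s-\tfrac12 .
$$

Write $W^s$ for the $L^2$-Sobolev space. On $\mathbb R^p$ its elements are continuously differentiable, and we use the seminorm

$$
|u|_s^2=\int\|\nabla^su\|^2=(2\pi)^{-p}\int|\xi|^{2s}|\hat u(\xi)|^2\,d\xi ,
$$

summed over components if $u$ is vector-valued.

A *model* is a pair $P=(f,\tau)$. Here $f$ is a continuous positive feature density on $\mathcal Y$, and $\tau\in W^s(\mathbb R^p;\mathbb R^g)$ satisfies $\tau_k(y)=\Pr(Z=k\mid Y=y)$ on $\mathcal Y$. The excess risk of a classifier $C$ is

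$$
\mathcal E_P(C)=\int_{\mathcal Y}\{\max_k\tau_k(y)-\tau_{C(y)}(y)\}f(y)\,dy .
$$

For $k<l$, put $\gamma_{kl}=\tau_k-\tau_l$. Let $\mathcal F^+_{kl}\subset\mathcal Y$ be the set where both $\tau_k$ and $\tau_l$ are maximal. The *active face* $\mathcal F_{kl}$ consists of the points of $\mathcal F_{kl}^+$ that are interior to $\mathcal Y$ and at which no third class is maximal. Let $\mathcal F=\bigcup_{k<l}\mathcal F_{kl}$, and let $S$ denote surface measure. The model is *regular* if $\mathcal F\neq\emptyset$ and, for all $k<l$,

$$
\nabla\gamma_{kl}\ne0\ \text{ on }\mathcal F^+_{kl},\qquad S(\mathcal F^+_{kl}\setminus\mathcal F_{kl})=0 .
$$

Thus faces may be curved, meet at junctions and reach the edge of the cube. For $x\in\mathcal F_{kl}$, define

$$
w(x)=\frac{f(x)}{|\nabla\gamma_{kl}(x)|},\qquad \sigma^2(x)=\tau_k(x)+\tau_l(x).
$$

In a regular model, $S(\mathcal F)<\infty$, and both functions are bounded away from zero and infinity.

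A *procedure* sees the features of $n$ independent copies of $(Y,Z)$. It requests at most $B\le n$ of their labels, one at a time. Each request may depend on the whole pool, on earlier answers and on independent randomization. It then returns a classifier $\widehat C$, which need not be a plug-in rule.

Fix a regular center $P^0=(f,\tau^0)$. Let $\mathcal P_\delta$ be the set of models $(f,\tau)$ with

$$
|\tau-\tau^0|_s^2\le Q,\qquad \|\tau-\tau^0\|_{C^1(\mathcal Y)}\le\delta .
$$

The local minimax risk is

$$
R_{n,B}(\delta)=\inf_{\text{procedures}}\ \sup_{P\in\mathcal P_\delta}\ \mathbb E_P\,\mathcal E_P(\widehat C).
$$

We let $\delta\downarrow0$ only after $n\to\infty$. The localization therefore fixes the geometry but does not locate the boundary to the accuracy that acquisition needs. Unless stated otherwise, $\mathcal F$, $w$ and $\sigma$ refer to $P^0$.

## 3. The oracle acquisition design

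The parametric criterion has the variational form

$$
\operatorname{tr}\{H_RI(a)^{-1}\}=\sup_V\Big[2\operatorname{tr}(H_R^{1/2}V)-\operatorname{tr}(V^\top I_YV)-\mathbb E\big\{a(Y)\operatorname{tr}(V^\top J(Y)V)\big\}\Big],
$$

where $I_Y$ and $J(y)$ are the feature and label information. At the maximizer, $\operatorname{tr}(V^\top J(y)V)$ is the classification value of Setoudehtazangi and McLachlan (2026b). Our criterion has the same structure. The columns of $V$ become waves traveling along the faces, and smoothness takes the place of feature information.

A *design* specifies the probability $a(x,t)\in[0,1]$ of labeling a point at signed distance $t\in\mathbb R$ from $x\in\mathcal F$. We work with its intensity $\lambda(x,t)=nf(x)a(x,t)$. The feasible set is

$$
\mathcal A(n,B)=\Big\{\lambda:\ 0\le\lambda(x,t)\le nf(x),\ \ \iint\lambda\,dt\,dS\le B\Big\}.
$$

For a tangential frequency $\omega\in\mathbb R^q\setminus\{0\}$ and $v\in W^s(\mathbb R)$, put

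$$
\|v\|_\omega^2=\frac1{2\pi}\int(|\omega|^2+\xi^2)^s|\hat v(\xi)|^2d\xi,\qquad d\mu(\omega)=(2\pi)^{-q}d\omega .
$$

A *field* is a real measurable function $v(x,\omega,t)$, belonging to $W^s(\mathbb R)$ as a function of $t$, for which

$$
\mathsf L(v)=\iint\sqrt{w(x)}\,v(x,\omega,0)\,d\mu\,dS,\qquad
\mathsf N(v)=\iint\|v(x,\omega,\cdot)\|_\omega\,d\mu\,dS
$$

converge absolutely. Put $\psi_v(x,t)=\sigma^{-2}(x)\int v(x,\omega,t)^2d\mu(\omega)$. The criterion and the oracle value are

$$
\Phi(\lambda)=\sup_v\Big\{2\mathsf L(v)-\frac{\mathsf N(v)^2}{2Q}-\iint\lambda\psi_v\,dt\,dS\Big\},\qquad
\Phi^\star(n,B)=\inf_{\lambda\in\mathcal A(n,B)}\Phi(\lambda). \tag{3.1}
$$

The criterion reduces to problems on the real line. For $b\ge0$ and a bounded $\lambda:\mathbb R\to[0,\infty)$, let

$$
\phi(\omega,b,\lambda)=\sup_{v\in W^s(\mathbb R)}\Big\{2v(0)-2b\|v\|_\omega-\int\lambda v^2\Big\}.
$$

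**Proposition 3.1.** *For every bounded intensity $\lambda$,*

$$
\Phi(\lambda)=\min_{b\ge0}\Big\{2Qb^2+\iint w\sigma^2\,\phi\big(\omega,b/\sqrt w,\lambda(x,\cdot)\big)\,d\mu\,dS\Big\}. \tag{3.2}
$$

See Section S1 for the proof. The two terms in (3.2) will be the worst-case squared bias and the variance of the estimated contrasts, integrated over the faces with weight $w$.

**Theorem 3.2.**

*(i) $\Phi$ is convex and attains its minimum over $\mathcal A(n,B)$.*

*(ii) A feasible $\lambda^\star=nfa^\star$ is optimal if and only if there are a field $v^\star$ attaining the supremum in $\Phi(\lambda^\star)$ and a number $\kappa\ge0$ such that, almost everywhere,*

$$
a^\star=1\ \text{ where }\psi_{v^\star}>\kappa,\qquad a^\star=0\ \text{ where }\psi_{v^\star}<\kappa,
$$

*and the budget is exhausted if $\kappa>0$.*

This is also proved in Section S1. The function $\psi_{v^\star}$ is the nonparametric classification value. No counterpart of uniform nonsingularity of the information is required.

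## 4. Adaptive acquisition and the exact minimax risk

Our main result identifies the oracle value with the best risk achievable by any procedure.

**Theorem 4.1.** *Let $P^0$ be regular, and let $B=B(n)\le n$ tend to infinity at any rate. Then*

$$
\liminf_{n\to\infty}\frac{R_{n,B}(\delta)}{\frac12\Phi^\star(n,B)}\ge1\quad\text{for every }\delta>0,
\qquad
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac{R_{n,B}(\delta)}{\frac12\Phi^\star(n,B)}=1 .
$$

The infimum in $R_{n,B}$ allows the procedure to know $P^0$. The next result shows that this knowledge is unnecessary. Define the critical budget

$$
B_c=n^{(2r+q)/(2r+p)}=n^{1-1/(2s+p-1)} .
$$

**Theorem 4.2.** *Suppose that $B\le n$, that $B\to\infty$, and that $B/B_c$ converges in $[0,\infty]$. For every $\varepsilon>0$ there is one sequence of two-stage procedures, never exceeding the budget, such that at every regular $P^0$,*

$$
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_\delta}\frac{\mathbb E_P\,\mathcal E_P(\widehat C)}{\frac12\Phi^\star(n,B)}\le1+\varepsilon .
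$$

Section S3 proves the lower bound. Section S4 proves the upper bound and Theorem 4.2.

The first stage spends $o(B)$ labels to locate the faces. The second labels a thin layer around them according to the oracle design. Each contrast is estimated by smoothing local polynomial fits with a kernel matched to that design, and the classes are then compared in pairs. By Theorem 4.1, further rounds of acquisition cannot improve the leading constant.

## 5. Small and large labeling budgets

Let $c_s=(2\pi)^{-1}\int(1+\xi^2)^{-s}d\xi$, and let $V_q$ be the volume of the unit ball in $\mathbb R^q$. Define

$$
A_0=\frac{2r^2\,V_q\,c_s^{q/(2r)}}{(2\pi)^q(q+r)(q+2r)},\qquad A_1=\int\phi(\omega,1,1)\,d\mu(\omega).
$$

These constants depend only on $s$ and $p$. The geometry enters through

$$
G_0=\int_{\mathcal F}\sigma\,w^{(2r+q)/(4r)}dS,\qquad G_1=\int_{\mathcal F}\frac{\sigma^2w^{(2r+p)/(2r)}}{f}\,dS .
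$$

For $j\in\{q,p\}$, put

$$
\mathsf R_j(X)=\tfrac12\min_{b>0}\{2Qb^2+Xb^{-j/r}\}=\frac{2r+j}{j}\,Q\Big(\frac{jX}{4rQ}\Big)^{2r/(2r+j)} .
$$

**Proposition 5.1.**

*(i) If $B/B_c\to0$, then $\frac12\Phi^\star(n,B)\sim\mathsf R_q(A_0G_0^2/B)$. This value is approached by thin layers whose number of labels per unit area is proportional to $\sigma w^{(2r+q)/(4r)}$.*

*(ii) If $B/B_c\to\beta\in(0,\infty)$, then $\Phi^\star(n,B)\sim\Phi^\star(1,\beta)\,n^{-2r/(2r+p)}$.*

*(iii) If $B/B_c\to\infty$, then $\frac12\Phi^\star(n,B)\sim\mathsf R_p(A_1G_1/n)$.*

**Corollary 5.2.** *$\Phi^\star(n,B)/\Phi^\star(n,n)\to1$ if and only if $B/B_c\to\infty$.*

Both are proved in Section S2. Taking $B=n$ in part (iii) gives the exact local minimax risk of ordinary supervised classification. By Corollary 5.2, every fixed labeled fraction achieves that same risk.

Part (i) also separates classification value from posterior uncertainty. A thin margin band $\{|\gamma_{kl}|\le c\}$ places labels along a face in proportion to $w$. The optimal exponent of $w$ lies strictly between $1/2$ and $1$, and the optimal allocation carries the additional multiclass factor $\sigma$.

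## 6. Discussion

In a parametric model, a label far from a face can be informative about that face. Once smooth departures from the model are allowed, the leading risk is determined by the labels in a shrinking layer around the boundary. The budget is the binding constraint until that layer runs out of unlabeled points, which happens when $B$ is of order $B_c$.

The parametric theorem is not a special case of ours. If a finite-dimensional model is known to be exactly correct, its faster rate remains available. Our results describe what can be guaranteed without that knowledge.

We have assumed a cube as the feature domain, regular faces, and known $s$ and $Q$. The condition $p\ge2$ is used to make the least favorable prior concentrate inside the Sobolev ball. The procedure in Theorem 4.2 selects from a countable library of designs, and we make no claim about its computational cost or finite-sample performance.

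## 7. Conclusion

The convex oracle problem, its threshold solution and its attainment in two stages all extend to nonparametric multiclass classification. The resulting value is the exact local minimax risk among all acquisition policies and classifiers, for every diverging budget. It also determines precisely which budgets are as good as complete labeling.

---

# Supplementary Material

Besides the Vitali covering and Lebesgue differentiation theorems, we use three standard results.

**Minimax theorem** (Aubin and Ekeland, 1984, Chapter 6, the lopsided minimax theorem). Let $\Lambda(x,v)$ be real-valued on a product of convex sets, convex and lower semicontinuous in $x$, and concave in $v$. If $\Lambda(\cdot,v_0)$ has compact sublevel sets for some $v_0$, then $\min_x\sup_v\Lambda=\sup_v\inf_x\Lambda$.

**Van Trees inequality** (Gill and Levit, 1995). Let the parameters $\vartheta_j$ have independent, compactly supported $C^1$ prior densities, and let the likelihood be smooth with mean-zero scores. Then $\mathbb E(\hat\vartheta_j-\vartheta_j)^2\ge(I_j+I_j^{\rm prior})^{-1}$ for every estimator. Here $I_j$ is the prior mean of the Fisher information for $\vartheta_j$, and $I_j^{\rm prior}$ is the Fisher information of its prior.

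**Bramble–Hilbert lemma** (Brenner and Scott, 2008, Chapter 4). If $s>p/2+1$ and $D$ is a cube of side $h_0$, every $u\in W^s$ admits a polynomial $\pi$ of degree less than $s$ such that

$$
\|u-\pi\|_{L^\infty(D)}+h_0\|\nabla(u-\pi)\|_{L^\infty(D)}\le Ch_0^{s-p/2}\|\nabla^su\|_{L^2(D)} .
$$

## S1. Proofs of the oracle design results

Let $\delta_0$ be the point mass at zero. The norm dual to $\|\cdot\|_\omega$ is given by

$$
\|\mathsf k\|_{\omega,*}^2=\frac1{2\pi}\int(|\omega|^2+\xi^2)^{-s}|\hat{\mathsf k}(\xi)|^2d\xi .
$$

In particular, $\|\delta_0\|_{\omega,*}=\sqrt{c_s}\,|\omega|^{-r}$.

**Lemma S1.** *Let $\lambda:\mathbb R\to[0,\infty)$ be bounded.*

*(i) With $0/0=0$ and $\min\emptyset=\infty$,*

$$
\phi(\omega,b,\lambda)=\min\Big\{\int\mathsf k^2/\lambda:\ \|\delta_0-\mathsf k\|_{\omega,*}\le b\Big\}.
$$

*(ii) $\phi$ is nonincreasing in $|\omega|$, $b$ and $\lambda$. It is infinite if $b=0$, and it vanishes exactly when $b\ge\sqrt{c_s}|\omega|^{-r}$.*

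*(iii) There is a constant $C=C(s)$ such that, for all $t_0>0$,*

$$
|v(0)|\le Ct_0^{r}\|v\|_\omega+Ct_0^{-1/2}\|v\|_{L^2[-t_0,t_0]} .
$$

*Hence $\phi\le C^2/(t_0\lambda_0)$ whenever $Ct_0^r\le b$ and $\lambda\ge\lambda_0$ on $[-t_0,t_0]$.*

*Proof.* Optimizing over multiples of $v$ shows that $\sqrt\phi$ is the least $A$ for which

$$
|v(0)|\le b\|v\|_\omega+A\|v\|_{L^2(\lambda)}\quad\text{for all }v .
$$

By the Hahn–Banach theorem, this inequality holds exactly when $\delta_0$ is a sum of two functionals dominated by the two terms. The second is integration against a function $\mathsf k$ with $\int\mathsf k^2/\lambda\le A^2$. This proves (i). Such a $\mathsf k$ lies in $L^2$, and (ii) follows. Part (iii) is the rescaled Sobolev inequality on an interval, together with $\|v^{(s)}\|_2\le\|v\|_\omega$. ∎

Call a field *smooth* if it depends on $\omega$ only through $|\omega|$, has compact support in $\mathcal F\times(\mathbb R^q\setminus\{0\})\times\mathbb R$, and is jointly continuous together with all its $t$-derivatives.

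Extend $\mathcal A(\alpha,\beta)$ and $\Phi^\star(\alpha,\beta)$ to $\alpha,\beta\in(0,\infty]$, not both infinite. Put

$$
\Pi(v)=\sup_{\lambda\in\mathcal A(\alpha,\beta)}\iint\lambda\psi_v,\qquad
\mathsf D(v)=2\mathsf L(v)-\frac{\mathsf N(v)^2}{2Q}-\Pi(v).
$$

By definition, $\mathsf D(v)\le\Phi^\star(\alpha,\beta)$. When $\Pi(v)<\infty$, filling the upper level sets of $\psi_v$ first gives

$$
\Pi(v)=\min_{\kappa\ge0}\Big\{\kappa\beta+\alpha\iint f\,(\psi_v-\kappa)_+\Big\},\qquad 0\cdot\infty=0. \tag{S1}
$$

For finite $\alpha$ and $\beta$, the maximizers in $\Pi(v)$ are exactly the feasible designs with the threshold and budget properties in Theorem 3.2(ii). This is the Neyman–Pearson lemma.

### Proof of Proposition 3.1 and Theorem 3.2(i)

Let

$$
\Lambda(b,\lambda;v)=2Qb^2+2\mathsf L(v)-2b\,\mathsf N(v)-\iint\lambda\psi_v .
$$

Its minimum over $b\ge0$ is the expression in braces in (3.1). At a fixed $(x,\omega)$, the integrand of the last three terms is

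$$
2\sqrt w\,v(0)-2b\|v\|_\omega-\sigma^{-2}\int\lambda v^2 .
$$

Replacing $v$ by $\sigma^2\sqrt w\,v$ shows that its supremum is $w\sigma^2\phi(\omega,b/\sqrt w,\lambda)$. Thus $\sup_v\Lambda$ is at most the expression in braces in (3.2).

Equality holds even over smooth fields. Take a sequence $v_1=0,v_2,\ldots$ in $C_c^\infty(\mathbb R)$ that is dense in $W^s(\mathbb R)$. At each point of a compact subset of $\mathcal F\times(0,\infty)$, select the best of $v_1,\dots,v_J$. By monotone convergence, the resulting values approach the bound as $J$ and the compact set increase. The selecting indicator functions can be approximated boundedly and almost everywhere by continuous functions with a common compact support.

The minimax theorem in $(b;v)$, with $v_0=0$, now proves (3.2).

For $\alpha<\infty$, the set $\mathcal A(\alpha,\beta)$ is convex and weak-$*$ compact in $L^\infty$, and $\psi_v\in L^1$ for smooth $v$. The minimax theorem in $((b,\lambda);v)$ shows that the minimum defining $\Phi^\star$ is attained and that

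$$
\Phi^\star(\alpha,\beta)=\sup_{v\ \rm smooth}\mathsf D(v). \tag{S2}
$$

This value is finite and positive by Lemma S1. Finally, $\Phi$ is convex because it is a supremum of affine functions. ∎

### Proof of Theorem 3.2(ii)

Take $(\alpha,\beta)=(n,B)$. We first show that some field attains $\mathsf D(v^\star)=\Phi^\star$.

Choose smooth $v_j$ with $0\le\mathsf D(v_j)\to\Phi^\star$, and put $X_j=\mathsf N(v_j)^2/(2Q)+\Pi(v_j)$. Since

$$
\Phi^\star\ge\mathsf D(v_j/2)=\mathsf D(v_j)/2+X_j/4,
$$

the sequence $X_j$ is bounded. A small constant intensity on $\{|t|\le T\}$ is feasible, so $(v_j)$ is bounded in $L^2(|t|\le T)$ for each $T$. By Mazur's lemma and concavity of $\mathsf D$, we may assume that $v_j\to v^\star$ strongly in each of these spaces.

Along a subsequence, lower semicontinuity of the norms and Fatou's lemma give

$$
\mathsf N(v^\star)\le\liminf\mathsf N(v_j),\qquad \Pi(v^\star)\le\liminf\Pi(v_j).
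$$

Use $|v(0)|\le\sqrt{c_s}|\omega|^{-r}\|v\|_\omega$ for large $|\omega|$, and Lemma S1(iii) for the remaining frequencies. For every $\varepsilon>0$ this yields

$$
\iint|v(x,\omega,0)|\,d\mu\,dS\le\varepsilon\,\mathsf N(v)+C_\varepsilon\|v\|_{L^2(|t|\le1)} .
$$

Hence $v^\star$ is a field, $\mathsf L(v_j)\to\mathsf L(v^\star)$, and $\mathsf D(v^\star)=\Phi^\star$.

If $\lambda^\star$ is optimal, then

$$
\Phi^\star=\Phi(\lambda^\star)\ge2\mathsf L(v^\star)-\frac{\mathsf N(v^\star)^2}{2Q}-\iint\lambda^\star\psi_{v^\star}\ge\mathsf D(v^\star)=\Phi^\star .
$$

So $v^\star$ attains $\Phi(\lambda^\star)$ and $\lambda^\star$ attains $\Pi(v^\star)$, which is the stated condition. Conversely, the condition gives $\Phi(\lambda^\star)=\mathsf D(v^\star)\le\Phi^\star$. ∎

## S2. Scaling and the limiting budgets

Substituting $t=ht'$, $\omega=\omega'/h$ and $b=h^rb'$ in (3.2) gives, for every $h>0$,

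$$
\Phi^\star(n,B)=h^{2r}\,\Phi^\star(nh^{2r+p},Bh^{2r+q}). \tag{S3}
$$

**Lemma S2.** *The function $\Phi^\star$ is continuous, finite and positive on $(0,\infty]^2\setminus\{(\infty,\infty)\}$, and (S2) holds throughout this set. Moreover,*

$$
\Phi^\star(\infty,\beta)=2\mathsf R_q(A_0G_0^2/\beta),\qquad \Phi^\star(\alpha,\infty)=2\mathsf R_p(A_1G_1/\alpha).
$$

*Proof.* The function $\Phi^\star$ is nonincreasing in each argument. Since $\phi(\omega,b,c\lambda)=\phi(\omega,b,\lambda)/c$, we have $\Phi^\star(c\alpha,c\beta)\le\Phi^\star(\alpha,\beta)/c$ for $c\le1$. It therefore suffices to treat the limits in which one argument tends to infinity.

*The case $\beta=\infty$.* The optimal intensity is $\alpha f$. Scaling gives $\int\phi(\omega,b,1)\,d\mu=A_1b^{-p/r}$, and the formula follows from (3.2). Truncating the minimizer in Lemma S1(i) shows that, for $b'>b>0$,

$$
\limsup_{T\to\infty}\phi(\omega,b',\alpha f\,1_{[-T,T]})\le\phi(\omega,b,\alpha f).
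$$

Parts (ii) and (iii) of Lemma S1 provide an integrable bound. Hence $\Phi^\star(\alpha,\beta)\to\Phi^\star(\alpha,\infty)$.

*The case $\alpha=\infty$.* Put

$$
m(x)=\frac{\beta\,\sigma w^{(2r+q)/(4r)}}{G_0},\qquad
\pi_b(x,\omega)=\Big(1-\frac{b|\omega|^r}{\sqrt{c_sw}}\Big)_+ .
$$

Integration in polar coordinates gives

$$
V(b):=\iint\frac{\sigma^2w\,\pi_b^2}{m}\,d\mu\,dS=\frac{A_0G_0^2}{\beta}\,b^{-q/r}.
$$

Let $b$ minimize $2Qb^2+V(b)$.

Consider the intensity $m(x)/(2t_0)$ on $\{|t|\le t_0\}$. As $t_0\to0$, the uniform density on $[-t_0,t_0]$ tends to $\delta_0$ in the dual norm. For $\pi'\in(\pi_b,1)$, that density multiplied by $\pi'$ is eventually feasible in Lemma S1(i) at level $b/\sqrt w$, and its cost is $\pi'^2/m$. Lemma S1 again provides an integrable bound. Thus

$$
\lim_{\alpha\to\infty}\Phi^\star(\alpha,\beta)\le2Qb^2+V(b).
$$

For the reverse inequality, let $\varrho$ have Fourier transform $(1+\xi^2)^{-s}/c_s$. Then $|\varrho|\le\varrho(0)=1$ and $\|\varrho(|\omega|\,\cdot)\|_\omega=|\omega|^r/\sqrt{c_s}$. The field $v=\sigma^2\sqrt w\,\pi_b\,\varrho(|\omega|t)/m$ satisfies

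$$
\psi_v\le V(b)/\beta,\qquad \mathsf N(v)=-V'(b)/2=2Qb,\qquad \mathsf L(v)=V(b)+b\,\mathsf N(v).
$$

Hence $\mathsf D(v)\ge2Qb^2+V(b)$ when $\alpha=\infty$. Multiply $\varrho$ by a smooth cutoff and $\pi_b$ by a continuous cutoff, both with values in $[0,1]$. This produces smooth fields that approximate $\mathsf L(v)$ and $\mathsf N(v)$ without increasing $\psi_v$. The formula, the continuity and (S2) follow. ∎

### Proof of Proposition 5.1

For the rest of the paper, set

$$
h=\max\{B^{-1/(2r+q)},\,n^{-1/(2r+p)}\},\qquad \alpha_n=nh^{2r+p},\qquad\beta_n=Bh^{2r+q}. \tag{S4}
$$

If $B\ge B_c$, then $(\alpha_n,\beta_n)=(1,B/B_c)$. Otherwise $(\alpha_n,\beta_n)=((B_c/B)^{(2r+p)/(2r+q)},1)$. Apply (S3) and Lemma S2. ∎

### Proof of Corollary 5.2

By (S3) and Lemma S2, it is enough to show that $\Phi^\star(1,\beta)>\Phi^\star(1,\infty)$ for every finite $\beta$.

Suppose that equality holds, and let $(b,\lambda)$ attain $\Phi^\star(1,\beta)$. Then $b>0$, and monotonicity forces

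$$
\phi(\omega,b/\sqrt w,\lambda(x,\cdot))=\phi(\omega,b/\sqrt w,f(x))
$$

almost everywhere. Choose such a point $(x,\omega)$ at which this value is positive and $\int\lambda(x,t)\,dt<\infty$.

Let $\mathsf k$ be the minimizer in Lemma S1(i) for $\lambda(x,\cdot)$. Since $\lambda\le f$, it is also the minimizer for the constant $f(x)$, and $\lambda(x,\cdot)=f(x)$ almost everywhere on $\{\mathsf k\ne0\}$.

For a constant intensity the minimizer is unique, and a Lagrange multiplier gives

$$
\hat{\mathsf k}(\xi)=\{1+c(|\omega|^2+\xi^2)^s\}^{-1}\quad\text{for some }c>0 .
$$

Thus $\mathsf k$ is even and is a nonzero exponential polynomial on $(0,\infty)$. It is nonzero almost everywhere, which contradicts $\int\lambda(x,t)\,dt<\infty$. ∎

## S3. The lower bound for sequential acquisition

The pairs $(\alpha_n,\beta_n)$ lie in the compact set $\{(\alpha,\beta)\in[1,\infty]^2:\min(\alpha,\beta)=1\}$. After passing to a subsequence, assume that they converge to $(\alpha,\beta)$. By (S2), (S3) and Lemma S2, it suffices to prove that

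$$
\liminf\,2h^{-2r}R_{n,B}(\delta)\ge\mathsf D(v)\quad\text{for every nonzero smooth field }v. \tag{S5}
$$

Fix $v$, and let $T\ge1$ be such that its $t$-support lies in $(-T,T)$. We choose a small $\varepsilon$, then a large $M$, then a small $\eta\le\varepsilon$, and finally let $h\to0$. Constants in $O(\varepsilon)$ do not depend on these choices. Constants $C_M$ may depend on $\varepsilon$ and $M$, but not on $\eta$ or $h$.

### Step 1: cells along the faces

Take a smooth $\chi:\mathbb R^q\to[0,1]$ that equals one on $[-\frac12,\frac12]^q$ and is supported inside the concentric cube of volume $1+\varepsilon$. Let $\Omega=(2\pi/M)\mathbb Z^q$.

For large $M$, the Riemann sums $M^{-q}\sum_{\omega\in\Omega}$ of $v(x,\omega,0)$, $\|v\|_\omega$ and $v^2/\sigma^2$ are within $\varepsilon$ of their $\mu$-integrals, uniformly in $x$ and $t$. Also, at each fixed $(x,\omega)$, Plancherel's identity gives

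$$
M^{-q}\big|\chi(z/M)e^{i\omega\cdot z}v(t)\big|_s^2=\int|\hat\chi(\omega')|^2\|v\|^2_{\omega+\omega'/M}\,d\mu(\omega')\le(1+2\varepsilon)\|v\|_\omega^2 . \tag{S6}
$$

The inequality holds for large $M$ because $\|v\|_{\omega+\omega'/M}\le\{1+|\omega'|/(M|\omega|)\}^s\|v\|_\omega$, and $|\omega|$ is bounded below on the support of $v$.

By Vitali's theorem, cover all but area $\varepsilon$ of $\mathcal F$ by finitely many disjoint balls in the interior of $\mathcal Y$. Choose them so small that, on each, two classes $k,l$ exceed all others and $|\nabla\gamma^0_{kl}-c\nu|\le\eta c$ for some $c>0$ and unit vector $\nu$. The face in such a ball is a graph over an open subset of $\nu^\perp$.

Tile $\nu^\perp$ by cubes of volume $(1+\varepsilon)(Mh)^q$. If $x$ is the point of the face above the center of a tile, use coordinates $y=x+h(z,t)$, with $t$ along $\nu$. The *cell* at $x$ is the part above the tile with $|t|\le T$. Keep the cells that are contained in the ball. They have disjoint interiors.

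Let $j=(x,\omega)$ range over the cell centers $x$ and the $\omega\in\Omega$ for which $v_j=v(x,\omega,\cdot)\ne0$. Riemann summation over the cells gives, for small $h$,

$$
h^q\sum_j\sqrt{w(x)}\,v_j(0)=\mathsf L(v)+O(\varepsilon),\qquad
\mathsf N_h:=h^q\sum_j\|v_j\|_\omega=\mathsf N(v)+O(\varepsilon). \tag{S7}
$$

### Step 2: the prior

Write $\operatorname{cas}=\cos+\sin$, and define

$$
\varphi_j(y)=h^rM^{-q/2}\chi(z/M)\operatorname{cas}(\omega\cdot z)\,v_j(t),\qquad \iota_j=\frac{\mathsf N_h\|v_j\|_\omega}{2Q}.
$$

Take a symmetric, compactly supported $C^1$ density with variance $1-3\varepsilon$ and Fisher information $1+O(\varepsilon)$. A rescaled normal density multiplied by the square of a wide smooth cutoff will do. Let the variables $\sqrt{\iota_j}\,\vartheta_j$ be independent with this density, and set

$$
u=\sum_j\vartheta_j\varphi_j .
$$

On a cell of $\mathcal F_{kl}$, put $\tau_k=\tau^0_k+u/2$ and $\tau_l=\tau^0_l-u/2$, leaving everything else unchanged. Then $|\tau-\tau^0|_s^2=|u|_s^2/2$.

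The norms $\|\vartheta_jv_j\|_\omega$ are uniformly bounded. Consequently $|u|\le C_Mh^r$ and $|\nabla u|\le C_Mh^{r-1}$, and each cell contributes at most $C_Mh^q$ to $|u|_s^2$. Pairing $\omega$ with $-\omega$ and using (S6),

$$
\mathbb E|u|_s^2\le(1-3\varepsilon)(1+2\varepsilon)\,h^q\sum_j\|v_j\|_\omega^2/\iota_j\le2Q(1-\varepsilon).
$$

There are $O(h^{-q})$ independent cells. By Hoeffding's inequality, the prior gives the complement of $\mathcal P_\delta$ probability at most $\exp(-h^{-q}/C_M)$. Since $\mathcal E\le1$, the minimax risk is at least the Bayes risk minus $o(h^{2r})$.

### Step 3: from classifiers to estimators

Fix a cell and $z\in[-M/2,M/2]^q$, and consider the segment $|t|\le1$. Put $c_x=|\nabla\gamma^0_{kl}(x)|$. For small $h$, both $\gamma_{kl}^0$ and $\gamma_{kl}=\gamma^0_{kl}+u$ have $t$-derivative $hc_x\{1+O(\eta)\}$ on this segment.

Let $t^0$ and $t^*$ be their respective roots. Then $|t^0|\le C\eta M$, and the bounds on $u$ and $\nabla u$ give

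$$
|hc_x(t^0-t^*)-u(z,0)|\le C_M\eta h^r\le\varepsilon h^r, \tag{S8}
$$

once $\eta$ is small enough.

Given any classifier, define $\hat t$ by letting $1-\hat t$ be the length of the part of the segment assigned to class $k$. On one side of $t^*$, the classifier then errs on a set of length at least $|\hat t-t^*|$. Every error costs at least $|\gamma_{kl}|$. The excess risk in the cell is therefore at least

$$
\tfrac12\{1-O(\varepsilon)\}\,h^qw(x)\int_{[-M/2,M/2]^q}\{hc_x(\hat t-t^*)\}^2dz .
$$

Regard $hc_x(t^0-\hat t)$ as an estimator of $u(z,0)$. The functions $M^{-q/2}\operatorname{cas}(\omega\cdot z)$ are orthonormal on this cube. Use (S8), the inequality $(a+b)^2\ge(1-\varepsilon)a^2-b^2/\varepsilon$, and Bessel's inequality. We obtain estimators $\hat\vartheta_j$ with

$$
2h^{-2r}\mathcal E(\widehat C)\ge\{1-O(\varepsilon)\}\,h^q\sum_jw(x)v_j(0)^2(\hat\vartheta_j-\vartheta_j)^2-O(\varepsilon). \tag{S9}
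$$

### Step 4: the information available to any policy

Neither the feature law nor the querying rule involves $\vartheta$. The likelihood is thus proportional to the product of the probabilities of the observed labels. Its score is a sum of martingale differences, so information adds over queries.

A label at $y$ contributes $\frac14\varphi_j(y)^2(1/\tau_k+1/\tau_l)$ to the information for $\vartheta_j$. This equals $\{1+o(1)\}\varphi_j(y)^2/\sigma^2(x)$. Since $\operatorname{cas}^2(a)+\operatorname{cas}^2(-a)=2$, the sum over $j$ is at most $h^{2r}\Psi(y)$. Here $\Psi=\psi_v(x,t)+2\varepsilon$ on the cell at $x$, and $\Psi=0$ outside the cells.

At most $B$ units are queried, each at most once. For every $\kappa'\ge0$, it follows that

$$
h^q\sum_jI_j\le h^{2r+q}\Big\{\kappa'B+n\int f\,(\Psi-\kappa')_+\,dy\Big\}.
$$

If $\beta<\infty$, take $\kappa'=\kappa+2\varepsilon$, where $\kappa$ attains (S1). When $\alpha=\infty$, we have $\kappa=\max\psi_v$, and the integral vanishes identically. If $\beta=\infty$, take $\kappa'=0$. In each case, (S4) and Riemann summation give

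$$
\limsup\,h^q\sum_jI_j\le\Pi(v)+O(\varepsilon).
$$

Apply the van Trees inequality in (S9), followed by $a^2/c\ge2a-c$. The expectation of $h^q$ times the sum in (S9) is at least

$$
h^q\sum_j\big[2\sqrt{w(x)}\,v_j(0)-I_j-\{1+O(\varepsilon)\}\iota_j\big].
$$

Since $h^q\sum_j\iota_j=\mathsf N_h^2/(2Q)$, equation (S7) shows that the lower limit of this expression is at least $\mathsf D(v)-O(\varepsilon)$. All bounds are uniform over procedures. Letting $\varepsilon\to0$ proves (S5). ∎

## S4. Two-stage acquisition and the upper bound

### Kernels

Call a real function $K\in C_c^\infty(\mathbb R^p)$ a *kernel* if $\int K\pi=\pi(0)$ for every polynomial $\pi$ of degree at most $s+p$. Kernels exist with support in any prescribed open ball. In orthonormal coordinates $(z,t)\in\mathbb R^q\times\mathbb R$, put

$$
K_hu(y)=\int K(y')u(y+hy')\,dy',\qquad
\mathsf b(K)^2=\sup_{\omega\neq0}\frac1{2\pi}\int\frac{|1-\hat K(\omega,\xi)|^2}{(|\omega|^2+\xi^2)^s}\,d\xi .
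$$

The constant $\mathsf b(K)$ is finite. Replacing $K$ by $c^{-p}K(\cdot/c)$ multiplies it by $c^r$.

**Lemma S3.** *Let $b,\varepsilon>0$, and let $\lambda\ge0$ be bounded and integrable on $\mathbb R$, with $V=\int\phi(\omega,b,\lambda)\,d\mu<\infty$. There are a number $T$, a positive continuous function $\lambda'$ on $[-T,T]$, and a kernel $K$ supported in $\{|t|<T\}$, such that*

$$
\sup\lambda'\le\sup\lambda+\varepsilon,\qquad\int\lambda'\le\int\lambda+\varepsilon,\qquad
\mathsf b(K)\le b+\varepsilon,\qquad\iint K^2/\lambda'\le V+\varepsilon .
$$

*Proof.* Add $\varepsilon/8$ to $\lambda$ on $[-2,2]$. This does not increase $V$. By Lemma S1, $\phi$ is now a bounded, nonincreasing function of $|\omega|$ that vanishes for large $|\omega|$.

Take a kernel $K^0$ supported in the unit ball with $\mathsf b(K^0)\le b$. Let $\mathsf k^0_\omega(t)$ be its Fourier transform in $z$, and put $C_0=(8/\varepsilon)\sup_\omega\|\mathsf k_\omega^0\|_2^2$.

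Choose a fine grid $0<\omega_1<\dots<\omega_J$, with $\omega_1$ small and $\phi(\omega_J)=0$. Let $\mathsf k_j$ be the minimizer in Lemma S1(i) at $|\omega|=\omega_j$, so that $\mathsf k_J=0$. Each $\mathsf k_j$ remains feasible for $|\omega|\ge\omega_j$.

Smooth the indicators of the corresponding shells into a radial partition of unity $\chi_0,\dots,\chi_J$. We can arrange that $\chi_j=0$ on $\{|\omega|<\omega_j\}$ for $j\ge1$, that only $\chi_J$ has unbounded support, and that

$$
C_0\int\chi_0\,d\mu+\sum_{1\le j<J}\phi(\omega_j)\int\chi_j\,d\mu<V+\varepsilon .
$$

Truncate each $\mathsf k_j$ to $[-T+2,T-2]$ and convolve it with a narrow smooth probability density $\varrho$, obtaining $\mathsf k'_j$. Put $\lambda'=\lambda*\varrho+\varepsilon/(4T)$ on $[-T,T]$. The Cauchy–Schwarz inequality gives $\int\mathsf k_j'^2/\lambda'\le\phi(\omega_j)$. For large $T$ and narrow $\varrho$, the differences $\mathsf k'_j-\mathsf k_j$ are small in $L^2$. They are then small in the dual norm, uniformly over $|\omega|\ge\omega_1$.

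Let $K$ be the function whose Fourier transform in $z$ is $\chi_0\mathsf k^0_\omega+\sum_{j\ge1}\chi_j\mathsf k_j'$. It is a real Schwartz function. By convexity, it satisfies the last two bounds of the lemma strictly. Its Fourier transform equals $\hat K^0$ near the origin, so it has the required moments.

Finally, cut $K$ off at large $|z|$, and restore its moments using a fixed finite set of smooth functions supported in the unit ball. As the cutoff widens, the total change tends to zero in $L^2$ and in $L^1((1+|y|^s)dy)$. The change has vanishing moments, so its Fourier transform is $o(1)\min(1,|\xi|^s)$. Both strict bounds are preserved. ∎

The next lemma controls the bias on a curved face. For measurable $\zeta:\mathbb R^q\to\mathbb R$, let

$$
\mathsf Tu(z)=(K_hu-u)(z,\zeta(z)).
$$

We regard $\mathsf T$ as an operator from the Hilbert space with norm $|\cdot|_s$ to $L^2(dz)$.

**Lemma S4.**

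*(i) $\|\mathsf T\|^2\le C_Kh^{2r}$ for all $\zeta$ and $h$.*

*(ii) For every $\varepsilon>0$ there is an $\eta>0$ such that $\|\mathsf T\|^2\le\{\mathsf b(K)^2+\varepsilon\}h^{2r}$ whenever $\zeta$ is $2\eta$-Lipschitz.*

*(iii) Let $\mathsf T$ and $\mathsf T'$ be two such operators, possibly with different kernels and coordinates. If they are restricted to bounded pieces of graphs a fixed positive distance apart, then $\|\mathsf T\mathsf T'^*\|=O(h^{2s})$.*

*Proof.* At graph points $y$ and $y'$, the integral kernel of $\mathsf T\mathsf T'^*$ is $h^{2s-p}\,\Gamma((y-y')/h)$, where

$$
\hat\Gamma(\xi)=\{1-\hat K(-\xi)\}\overline{\{1-\hat K'(-\xi)\}}\,|\xi|^{-2s}.
$$

The moment conditions and $2s>p$ imply that $\hat\Gamma$ is $C^p$ with integrable derivatives. Hence $\Gamma$ is continuous and $|\Gamma(y)|\le C(1+|y|)^{-p}$. This proves (iii). The bound is integrable over $\mathbb R^q$, so Schur's test proves (i).

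For (ii), rescale to $h=1$, which preserves the Lipschitz constant. When $\zeta=0$, the operator $\mathsf T\mathsf T^*$ is a convolution whose symbol is at most $\mathsf b(K)^2$. For general $\zeta$, Schur's test bounds the change in this operator by

$$
\int_{\mathbb R^q}\sup_{|t|\le2\eta|z|}|\Gamma(z,t)-\Gamma(z,0)|\,dz .
$$

This tends to zero with $\eta$, by dominated convergence. ∎

### Local fits

Partition $\mathcal Y$ into cubes $D$ of side $h_0=1/\lceil h^{-1}\log(1/h)\rceil$, with centers $y_D$. Call an event *typical* if it fails with probability $O(\exp(-h^{-1/3}))$. Since $\mathcal E\le1$, such failures contribute $o(h^{2r})$ to the risk.

**Lemma S5.** *In each of some cubes $D$, take $n_D\ge h^{-3}$ independent features from $f$ conditioned on $D$. Suppose that the responses are independent given the features, lie in $[-1,1]$, and have conditional mean $\gamma(Y)$ and conditional variance at most $\bar\sigma^2$, with $|\gamma|_s$ bounded. Let $\check\gamma$ be the cubewise least-squares polynomial of degree less than $s$. On the union of these cubes, the following hold.*

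*(i) Typically, $|\check\gamma-\gamma|\le h^{5/4}$ and $|\nabla\check\gamma-\nabla\gamma|=o(1)$ uniformly.*

*(ii) Given typical features, the bias of $\check\gamma$ has $L^2$ norm $O(h_0^s)$, and for every $\varphi\in L^2$,*

$$
\operatorname{Var}\int\varphi\check\gamma\le\{1+o(1)\}\,\bar\sigma^2\sum_D\frac{|D|}{n_D}\int_D\varphi^2 .
$$

*Proof.* Use a polynomial basis that is orthonormal for the uniform distribution on $D$. By uniform continuity of $f$ and Hoeffding's inequality, all the empirical Gram matrices are typically within $o(1)$ of the identity.

On this event the fit is a uniformly bounded linear map in supremum norm, and it reproduces polynomials. By the Bramble–Hilbert lemma, its bias on $D$ is at most $Ch_0^{s-p/2}\|\nabla^s\gamma\|_{L^2(D)}$. Squaring, integrating and summing gives the bias bound. The coefficient vector has covariance at most $\{1+o(1)\}\bar\sigma^2/n_D$ times the identity, so Bessel's inequality gives the variance bound.

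Since $s-p/2\ge3/2$, the bias is uniformly $O(h_0^{3/2})$. By Hoeffding's inequality, the random part exceeds $h^{5/4}/2$ on a given cube with probability at most $C\exp(-h^{-1/2}/C)$. A union bound gives the first claim of (i). Equivalence of norms on polynomials bounds the gradient error by $O(h_0^{1/2}+h^{5/4}/h_0)=o(1)$. ∎

### A procedure near a given model

Let $d(P,P')=\|f-f'\|_\infty+\|\tau-\tau'\|_{C^1(\mathcal Y)}$.

**Proposition S6.** *Let $P^0=(f^0,\tau^0)$ be regular, let $(\alpha_n,\beta_n)\to(\alpha,\beta)$, and let $A>\Phi^\star(\alpha,\beta)$. There are $\delta>0$ and a sequence of two-stage procedures such that, for each fixed model $(f,\tau^1)$ and all large $n$,*

$$
2h^{-2r}\,\mathbb E_P\,\mathcal E_P(\widehat C)\le A
$$

*for every model $P=(f,\tau)$ with $d(P,P^0)\le\delta$ and $|\tau-\tau^1|_s^2\le Q$.*

*Proof.* By Lemma S2, choose finite $\alpha'<\alpha$ and $\beta'<\beta$ with $\Phi^\star(\alpha',\beta')<A$. Let $(b,\lambda)$ attain this value in (3.2), so that $b>0$. Put

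$$
m(x)=\int\lambda(x,t)\,dt,\qquad V(x)=w\sigma^2\int\phi(\omega,b/\sqrt w,\lambda(x,\cdot))\,d\mu .
$$

Now fix a small $\varepsilon>0$. Constants in $O(\varepsilon)$ depend only on the choices made so far.

**Step 1: a finite list of rules.** A *rule* consists of:

- a pair of classes $(k,l)$ and a compact region $U\subset\mathcal Y$;
- a slope $c>0$ and coordinates $(z,t)$, with $t$ along a unit vector $\nu$;
- a kernel $K$ and a positive continuous profile $\lambda'$ on an interval $[-T,T]$.

Each region will lie in a closed ball on which $|\nabla\gamma^0_{kl}-c\nu|<\eta c$, for some $\eta\le1/4$ attached to the rule. Write $|U|_\nu$ for the measure of the projection of $U$ on $\nu^\perp$.

We first prepare *auxiliary rules*, which will deal with junctions, edges and gaps. Cover each $\mathcal F^+_{kl}$ by finitely many open balls $O$ of radius less than $1/8$, on whose closures the gradient condition holds with $\eta=1/4$. These balls do not depend on $\varepsilon$.

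For each $O$, choose a kernel supported in the unit ball and in an orthant that points into $\mathcal Y$ from every point of $\bar O\cap\mathcal Y$. Shrink it until $C_K\le\varepsilon$ in Lemma S4(i). Give it the constant profile $\alpha'\min f^0$ on $[-2,2]$. Its region is specified below.

Next come the *main rules*. At each Lebesgue point $x\in\mathcal F_{kl}$ of both $m$ and $V$, put $c\nu=\nabla\gamma^0_{kl}(x)$. Apply Lemma S3 to $\lambda(x,\cdot)$ at level $b/\sqrt{w(x)}$, obtaining $K$, $\lambda'$ and $T$.

Choose $\eta\le\varepsilon$ so small that Lemma S4(ii) applies and the following holds: whenever $y'=(z,t)\in\operatorname{supp}K$ and $|t'-t|\le\eta(|y'|+1)$,

$$
|t'|<T\qquad\text{and}\qquad\lambda'(t')\ge(1-\varepsilon)\lambda'(t). \tag{S10}
$$

The auxiliary rules satisfy (S10) as well.

Every sufficiently small closed ball $U$ centered at $x$ has the following properties. It lies in the interior of $\mathcal Y$ and satisfies the gradient condition. No class other than $k,l$ is maximal on it. The functions $f^0$ and $\tau^0_k+\tau^0_l$ vary on it by a factor less than $1+\varepsilon$. Finally, $|U|_\nu\le2S(U\cap\mathcal F)$ and

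$$
|U|_\nu\,m(x)\le\int_{U\cap\mathcal F}(m+\varepsilon)\,dS,\qquad |U|_\nu\,V(x)\le\int_{U\cap\mathcal F}(V+\varepsilon)\,dS .
$$

By Vitali's theorem, choose finitely many disjoint balls of this kind whose interiors miss only an arbitrarily small area of $\mathcal F$. These are the main regions.

The part of $\mathcal F^+_{kl}$ outside their interiors is compact, and by regularity its area is arbitrarily small. Intersect a small closed neighborhood of that part with $\bar O\cap\mathcal Y$ to obtain the region of each auxiliary rule. The auxiliary kernels were fixed first, so we can ensure that

$$
\sum_{\rm aux}|U|_\nu\Big(\int\lambda'+\iint K^2/\lambda'\Big)\le\varepsilon. \tag{S11}
$$

The main rules satisfy

$$
\sum_{\rm main}|U|_\nu\int\lambda'\le\beta'+O(\varepsilon),\qquad
\sum_{\rm main}|U|_\nu\,w(x)\sigma^2(x)\iint\frac{K^2}{\lambda'}\le\int V\,dS+O(\varepsilon). \tag{S12}
$$

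The regions belonging to $(k,l)$ cover a neighborhood of $\mathcal F^+_{kl}$ in $\mathcal Y$. Choose $\delta$ so small that they cover

$$
\{y\in\mathcal Y:\ \min(\tau^0_k,\tau^0_l)\ge\max_i\tau_i^0-3\delta\}.
$$

Reduce $\delta$ so that the strict gradient and variation bounds above also hold for $P$, on slightly larger balls intersected with $\mathcal Y$.

**Step 2: the procedure.** Label the first $n_0=\lceil B/\log B\rceil$ units. Fit each class indicator as in Lemma S5, obtaining $\tilde\tau$.

By (S4), $\log B\asymp\log(1/h)$. The expected pilot count in a cube is therefore at least of order $h^{-(2s-2)}/\log^{p+1}(1/h)$. Since $s\ge3$, all counts typically exceed $h^{-3}$. Conditioning on the counts, Lemma S5 shows that typically $\|\tilde\tau_k-\tau_k\|_\infty\le h^{5/4}$ for every $k$.

For a given rule, write $\gamma=\gamma_{kl}$ and $\tilde\gamma=\tilde\tau_k-\tilde\tau_l$. The rule *samples* each cube $D$ within distance $\sqrt h$ of $U$ for which $|\tilde\gamma(y_D)|\le cTh$. In such a cube, it labels the first

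$$
n_D=\big\lceil h^{-(2r+p)}\,|D|\,\lambda'\big(\tilde\gamma(y_D)/(ch)\big)\big\rceil
$$

units of the remaining pool. For small $h$ we have $n_D\ge h^{-3}$. Different rules may share units.

The rule fits $\check\gamma$ to the responses $1\{Z=k\}-1\{Z=l\}$ on its sampled cubes, sets $\check\gamma=0$ elsewhere, and forms $\hat\gamma=K_h\check\gamma$.

At a point $y$, the *candidates* are the classes with $\tilde\tau_k(y)\ge\max_i\tilde\tau_i(y)-2h^{5/4}$. Run a knockout tournament among them. Decide each comparison by the sign of $\hat\gamma(y)$, using the first rule for that pair whose region contains $y$. The winner is $\widehat C(y)$. If the budget or the units in a cube run out, stop querying. Make any undefined decision arbitrarily.

Typically, a Bayes class is a candidate, and every candidate is within $4h^{5/4}$ of the true maximum. Each required comparison is then covered by a rule.

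**Step 3: feasibility.** Fix a rule. The function $\gamma(y)-c\,\nu\cdot y$ is $\eta c$-Lipschitz on the intersection of the enlarged ball with $\mathcal Y$. Extend it to $\mathbb R^p$ with the same Lipschitz constant, and let $\bar\gamma$ be the resulting extension of $\gamma$. The slope of $\bar\gamma$ in $t$ lies between $(1-\eta)c$ and $(1+\eta)c$. Its zero set is the graph of a $2\eta$-Lipschitz function $\zeta$.

Suppose that $\bar\gamma(y)=O(h^{5/4})$ and $y'=(z,t)\in\operatorname{supp}K$, and that $y+hy'$ lies in a cube $D$ within distance $\sqrt h$ of $U$. Since $h_0=o(h)$,

$$
|\tilde\gamma(y_D)/(ch)-t|\le\eta|y'|+o(1). \tag{S13}
$$

By (S10), the kernel window at every point of comparison is contained in sampled cubes.

Change variables from $t$ to $\bar\gamma/(ch)$ along each line. The number of labels requested by the rule is then at most

$$
h^{-(2r+q)}\Big\{(1-\eta)^{-1}|U|_\nu\int\lambda'+o(1)\Big\}.
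$$

By (S11) and (S12), the total over all rules is at most $h^{-(2r+q)}\{\beta'+O(\varepsilon)\}$. For small $\varepsilon$, this total and the pilot together fit within $B$.

Also, $\lambda'\le\alpha'f+O(\varepsilon)$ on sampled cubes, and $\alpha'<\alpha$. The expected number of available units in $D$ thus exceeds $n_D$ by a fixed factor greater than one. By Chernoff's bound, typically no cube runs out.

We may therefore analyze the procedure on an infinite pool. Given the pilot, the selected features in each cube are then independent draws from $f$ conditioned on that cube, and Lemma S5 applies.

**Step 4: from estimation error to excess risk.** Let $\mathcal D$ be the union of the cubes sampled by a rule. On $\mathbb R^p$, define

$$
\Delta=K_h\{(\check\gamma-\gamma)1_{\mathcal D}\}+(K_h\gamma-\gamma).
$$

At points of comparison, $\hat\gamma=\gamma+\Delta$. By Lemma S5(i), the gradient of the first term is typically $O(h^{1/4})$. The Cauchy–Schwarz inequality in the Fourier domain bounds the gradient of the second by $O(h^{s-1-p/2})$. Thus $\|\nabla\Delta\|_\infty=o(1)$.

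Both $\bar\gamma$ and $\bar\gamma+\Delta$ therefore increase along each line parallel to $\nu$. A wrong comparison can occur only between their roots. The distance between these roots is at most $|\Delta(z,\zeta(z))|/\{(1-\eta)c-o(1)\}$.

In the tournament, follow the chain of defeats from a Bayes class to the winner. Telescoping shows that the regret at $y$ is at most the sum of $|\gamma_{kl}(y)|$ over the wrong comparisons. Integrating along lines gives, typically,

$$
2\mathcal E(\widehat C)\le\{1+O(\varepsilon)\}\sum_{\rm main}w(x)\int_{\mathcal Z}\Delta^2\,dz+C\sum_{\rm aux}\int_{\mathcal Z}\Delta^2\,dz. \tag{S14}
$$

Here $\Delta$ is evaluated at $(z,\zeta(z))$. The nonrandom set $\mathcal Z$ consists of the $z$ in the projection of $U$ whose graph point is within distance $h$ of $U$. The constant $C$ does not depend on $\varepsilon$.

**Step 5: variance and bias.** Condition on a typical pilot and typical second-stage features. Lemma S5(ii), (S10) and (S13) give, at each graph point,

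$$
\operatorname{Var}\Delta\le\{1+O(\varepsilon)\}\,\bar\sigma^2h^{2r}\iint K^2/\lambda' .
$$

We may take $\bar\sigma^2=(1+\varepsilon)\sigma^2(x)$ for a main rule and $\bar\sigma^2=1$ otherwise. By (S11) and (S12), the variances contribute at most $h^{2r}\{\int V\,dS+O(\varepsilon)\}$ to the expectation of the right side of (S14).

Put $u=\tau-\tau^1$, and let $\varpi$ be the bias of $\check\gamma$ on $\mathcal D$, extended by zero. The conditional mean of $\Delta$ is

$$
K_h\varpi+(K_h-1)\gamma^1_{kl}+(K_h-1)(u_k-u_l).
$$

By the Cauchy–Schwarz inequality and Fubini's theorem, the first term has squared $L^2(\mathcal Z)$ norm at most $Ch^{-1}\|\varpi\|_2^2$. This is $O(h_0^{2s}/h)=o(h^{2r})$.

The second term also has squared norm $o(h^{2r})$. To see this, approximate the fixed function $\gamma^1_{kl}$ in $W^s$ by a $C_c^\infty$ function. The bias of the approximation is uniformly $O(h^s)$, and Lemma S4(i) controls the remainder.

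For the auxiliary rules, the third term contributes $O(\varepsilon)h^{2r}$, because $C_K\le\varepsilon$.

For the main rules, collect the functions $\sqrt{w(x)}\,(K_h-1)(u_k-u_l)$ on the sets $\mathcal Z$ into a single operator $\mathbf T$ acting on $u$. The map $u\mapsto u_k-u_l$ has squared norm two. By Lemma S4(ii), each diagonal block of $\mathbf T\mathbf T^*$ has norm at most $\{2b^2+O(\varepsilon)\}h^{2r}$. The main regions are a positive distance apart, so by Lemma S4(iii) the other blocks are $o(h^{2r})$. Hence

$$
\|\mathbf Tu\|^2\le\{2Qb^2+O(\varepsilon)\}h^{2r}.
$$

Combining these bounds gives, uniformly over the stated models and for large $n$,

$$
2h^{-2r}\,\mathbb E\,\mathcal E(\widehat C)\le2Qb^2+\int V\,dS+O(\varepsilon)=\Phi^\star(\alpha',\beta')+O(\varepsilon).
$$

This is less than $A$ for small $\varepsilon$. ∎

### Proof of Theorem 4.1

The lower bound was proved in Section S3. If the upper bound failed, there would be $\delta_j\downarrow0$ and $n_j\to\infty$ along which the ratio stays above a constant greater than one. Pass to a subsequence on which $(\alpha_n,\beta_n)$ converges. Since $R_{n,B}(\delta)$ is nondecreasing in $\delta$, Proposition S6 with $(f,\tau^1)=P^0$, together with (S3) and Lemma S2, gives a contradiction. ∎

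### Proof of Theorem 4.2

By assumption, $(\alpha_n,\beta_n)$ has a limit $(\alpha,\beta)$. Write $\Phi^\star_P$ for $\Phi^\star(\alpha,\beta)$ at the regular model $P$.

We first check that $P\mapsto\Phi^\star_P$ is lower semicontinuous for $d$. Take a smooth field at $P$. Using charts and a partition of unity, extend it continuously in $x$, with compact support in an open set where only two classes compete and their contrast has nonzero gradient.

If $P'\to P$, the faces of $P'$ in that set are locally graphs converging in $C^1$, and $f$, $w$ and $\sigma$ converge uniformly. Hence $\mathsf L$ and $\mathsf N$ converge. By (S1), the upper limit of $\Pi$ is at most its value at $P$; when $\alpha=\infty$, use $\Pi=\beta\max\psi_v$. Lower semicontinuity now follows from (S2).

Put $\theta=(1+\varepsilon)^{1/2}$. For each regular $P$, apply Proposition S6 with $A=\theta\Phi_P^\star$. Choose $\delta_P>0$ so that its conclusion holds with radius $4\delta_P$, and so that $\Phi^\star_P\le\theta\Phi^\star_{P'}$ for every regular $P'$ within that radius. By separability, countably many open balls with centers $P_i$ and radii $\delta_{P_i}$ cover the regular models.

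Add a separate labeled sample of size $n_0$ to the first stage. From it, estimate $\tau$ and $\nabla\tau$ by Lemma S5, and estimate $f$ by the histogram on the same cubes. With gradients taken cubewise, the resulting estimate $\tilde P$ is typically within $o(1)$ of the true model in $d$.

Select the least $i$ with $d(\tilde P,P_i)<2\delta_{P_i}$, or $i=1$ if there is none. Run the procedure for $P_i$ on the other $n-n_0$ units with budget $B-n_0$. This leaves $(\alpha,\beta)$ unchanged and changes $h$ by a factor tending to one. The pilot sample of that procedure does not depend on $i$, so there are still only two stages.

Let $P^0$ be regular and lie in the ball with index $i_0$. Take $\delta<\frac12\min_{i\le i_0}\delta_{P_i}$. Uniformly over $P\in\mathcal P_\delta$, the selected index typically satisfies $i\le i_0$, and both $P$ and $P^0$ are within $4\delta_{P_i}$ of $P_i$.

The selection is independent of the remaining data, and only finitely many indices occur on this event. Proposition S6, with $(f,\tau^1)=P^0$, bounds the conditional value of $2h^{-2r}\mathbb E_P\mathcal E_P(\widehat C)$ by

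$$
\theta\,\Phi^\star_{P_i}+o(1)\le(1+\varepsilon)\Phi^\star_{P^0}+o(1).
$$

Equation (S3) and Lemma S2 complete the proof. ∎
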